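# Learning on the limit set: A sharp threshold for memory-based real-time model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a real-time model predictive controller (MPC) needs to learn warm starts from its own optimization data. We assume that the exact MPC loop is contractive and bounded, that the MPC law is Lipschitz, and that the warm start error shrinks by a factor $\rho$ per sampling period. Let $g$ be the gain from input errors, through the plant, to the optimal input. If $\rho^2(1+g^2)<1$, we construct a warm start rule whose cumulative error is controlled by how well finitely many points approximate the exact MPC trajectory, independently of the state and input dimensions. The general rule is not computationally efficient, but a cheap one covers periodic signals of known period. If $\rho^2(1+g^2)>1$, every rule that sees only the current state and the stored data fails on some nonlinear problem with a suitable optimizer: its error persists for a time exponential in the state dimension, although exact MPC converges to a single point. For large $g$ and a fast exact loop, nearly the same condition yields such examples with linear dynamics, smooth strongly convex costs, and gradient descent. For suitable optimizers, the existing convex hull and look-up warm starts already fail below the threshold.

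## 1 Introduction

A real-time model predictive controller stops its optimizer early, so the quality of the applied input depends on the warm start. Schwenkel, Gharbi, Trimpe, and Ebenbauer [1] proposed to compute warm starts from all past optimization results. They proved that this preserves nominal stability and, under further assumptions, recovers the optimal input on the $\omega$-limit set of the closed loop. They also point out that the amount of data needed scales with the dimension of this set, which may be far below the state dimension [1, Section 3.2].

For a controller that collects its own data, this observation hides a circularity. The state approaches a small limit set once the inputs are accurate, and the inputs become accurate once states recur. This article determines when the circularity is harmless, so that the asymptotic results of [1] can be improved to bounds that are free of the state dimension.

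**Contributions.** We consider a class of problems with a contractive exact loop, loop gain $g$, and optimizer contraction factor $\rho$ (Assumption 1). Its critical factor is
$$\rho^*=\frac1{\sqrt{1+g^2}}.$$

- For $\rho<\rho^*$, we give a dimension-free error bound (Theorem 6). If the exact trajectory approaches a limit set of covering dimension $d$ with square-summable distances, the cumulative squared input error is $O(T^{d/(d+2)}\ln^2T)$. For periodic signals of known period, a table of running averages keeps it finite (Theorem 5).
- For $\rho>\rho^*$, every data-based rule needs exponentially many steps on some nonlinear problem of the class, with a constant disturbance and a one-point exact limit set (Theorem 11).
- Under a stronger condition, which is asymptotically the same for large $g$ and fast exact loops, this also happens for linear systems with smooth strongly convex costs and gradient descent (Theorem 13).
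- Neither warm start of [1] attains $\rho^*$ on this class. Look-up rules, including the Lipschitz warm start, can be stalled for $\rho>(g^2+(1+g)^2)^{-1/2}$ (Theorem 11). The convex hull warm start can be stalled for every $\rho>0$ (Theorem 14).

**Related work.** The scheme of [1] builds on the anytime MPC of [2]. Memory requirements for MPC and for warm-started parametric optimization are studied in [3] and [4]. In particular, [4] proves tight bounds that are exponential in the parameter dimension. There, the memory is built offline and accuracy is required on a full-dimensional set. In our lower bounds, the disturbance is constant and the controller's own errors generate the new states.

Small-gain and Lyapunov conditions for coupled plant-optimizer dynamics appear in [5] and [6], and finite-time bounds in [7]. In our notation, the small-gain argument for reusing the last input under a constant disturbance requires $\rho<1/(1+2g)$. These works give sufficient conditions for a given warm start, whereas we optimize over all data-based ones. The closest result in spirit is the critical Lipschitz constant of Xie and Guo [8] for stabilizing unknown scalar plants, studied for vector plants in [9]. It concerns boundedness of the state and involves no inexact optimizer.

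Our upper bounds use averaging as in [10], online gradient descent [11], the multiplicative weights of [12], and experts indexed by their update times as in [13]. The lower bounds adapt chains of hidden random directions [14], [15] and exponentially long paths [16]. The idea of realizing a prescribed map as the solution of a convex program appears in [17].

**Outline.** Section 2 formulates the problem. Section 3 proves the upper bounds. Sections 4 and 5 prove the lower bounds for nonlinear and linear systems, and Section 6 concludes.

**Notation.** All norms come from inner products. We write $\|u\|_H^2=u^\top Hu$, and $P_r$ denotes the projection onto the closed ball of radius $r$ about the origin.

## 2 Problem setting: Learning in closed loop

### 2.1 Real-time MPC with memory

As in [1], consider the system $x(k+1)=f(x(k),u(k))+w(k)$ with an external signal $w$. Let $J_N(U,x)$ be the cost of the input sequence $U$ over the horizon $N$, with stage cost $l$ and terminal cost $F$. The matrix $\Pi_0$ selects the first input. The sequence $U_k$ is computed for the predicted state $\xi_k=f(x(k-1),u(k-1))$, so that
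$$\xi_{k+1}=f_k(\xi_k,U_k):=f(\xi_k+w(k-1),\Pi_0U_k),\qquad k\ge1 .$$

A *rule* is any map that proposes a spatial warm start $\hat U_k$ from $\xi_k$ and the ordered data $(U_j,\xi_j,J_N(U_j,\xi_j))_{j<k}$. It may use unlimited computation and know the norms and class parameters below, but it has no other access to the problem. The proposal is compared with a temporal warm start $\Psi_{\rm tw}$, and the one with the lower cost is selected, with ties going to the proposal. If there is no proposal, $\hat U_k$ denotes the temporal warm start. Iterating the optimizer $\Psi_{\rm o}$ from the selected point gives $U_k$.

We retain the stability conditions of [1, Theorem 1] and call them (S). They require that $l$ and $F$ are positive definite, that $J_N$ lies between two $\mathcal K_\infty$-functions of $\|(U,x)\|$, and that
$$\begin{aligned}
J_N(\Psi_{\rm tw}(U,x),f(x,\Pi_0U))&\le J_N(U,x)-l(x,\Pi_0U),\\
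J_N(\Psi_{\rm o}(U,x),x)&\le J_N(U,x)-\gamma(U,x),
\end{aligned}\tag{1}$$
where $\gamma\ge0$ is continuous and vanishes exactly when $U$ is optimal. Under (S), the origin is globally asymptotically stable for $w=0$, whatever rule is used [1, Corollary 2].

### 2.2 Problem formulation and main idea

Let $U^*(x)$ be the minimizer of $J_N(\cdot,x)$, assumed unique. By (S), $U^*(0)=0$. Define the errors
$$e_k=U_k-U^*(\xi_k),\qquad \hat e_k=\hat U_k-U^*(\xi_k),\qquad E(T)=\sum_{k=1}^T\|e_k\|^2,$$
and the *exact trajectory* $z_1=\xi_1$, $z_{k+1}=f_k(z_k,U^*(z_k))$.

**Assumption 1.** Let $a,\rho\in(0,1)$ and $g,R>0$. Conditions (S) hold, and:

1. $U^*$ is $g$-Lipschitz.
2. For all $k,\xi,z,U$,
$$\|f_k(\xi,U)-f_k(z,U^*(z))\|\le a\|\xi-z\|+(1-a)\|U-U^*(\xi)\|.$$
3. For every state and proposal, $\|e_k\|\le\rho\|\hat e_k\|$.
4. For all $k$, $\|z_k\|\le R$.

A *problem* consists of the system, costs, operators, signal, and initial condition. We write $\mathcal P(a,g,\rho,R)$ for the problems, of any dimension, that satisfy Assumption 1.

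**Remark 2.** The coefficient $1-a$ only fixes the unit of the input. If it is $b$ in other units and $U^*$ is $L$-Lipschitz, then $g=bL/(1-a)$. Condition 3 includes the warm start selection. For example, if $J_N(\cdot,x)$ is strongly convex and smooth with condition number $q$, then $i$ standard gradient steps give $\rho^2=q(1-1/q)^i$.

Squaring condition 2, applying Jensen's inequality, and summing gives
$$\sum_{k=1}^T\|\xi_k-z_k\|^2\le E(T).\tag{2}$$
Moreover, if $e_k\to0$, the limit set of $(\xi_k)$ used in [1] equals the limit set $\Omega^*$ of $(z_k)$. We measure the size of the exact trajectory by
$$Q_p(T)=\min_{\|\zeta_1\|,\dots,\|\zeta_p\|\le R}\ \sum_{k=1}^T\min_i\|z_k-\zeta_i\|^2 .$$
Our goal is to bound $E(T)$ through $p$ and $Q_p(T)$, uniformly in the dimension.

The threshold has a geometric explanation. An input error of size one displaces the state. In high dimension, this can move the optimal input by $g$ in a new direction, orthogonal to the error. The next warm start is then wrong by $\sqrt{1+g^2}$. If $\rho\sqrt{1+g^2}>1$, the optimizer can satisfy condition 3 by removing only the new component, and the situation repeats.

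## 3 Learning below the threshold

In this section, let $\rho^2(1+g^2)<1$ and fix $\theta\in(0,1/2]$ such that
$$\Delta:=\rho^{-2}-1-g^2(1-\theta)^{-3}>0 .$$

### 3.1 A spatial warm start based on averaging

The correction $v_k=U_k-\hat U_k$ is observable. The following lemma relates it to the unobserved error.

**Lemma 3.** *For every state $c$,*
$$(\rho^{-2}-1)\|e_k\|^2+\theta\|v_k\|^2\le\frac{g^2}{1-\theta}\|\xi_k-c\|^2+2\langle v_k,U^*(c)-\hat U_k\rangle .$$

Suppose first that each step comes with a label $i_k\in\{1,\dots,p\}$, such as the phase of a periodic task.

**Algorithm 1** (Table of running averages). Initialize $W[1],\dots,W[p]$ with zero. At step $k$:

1. Propose $\hat U_k=W[i_k]$.
2. Select the warm start and run the optimizer to obtain $U_k$.
3. Update $W[i_k]\leftarrow P_{gR}\big(W[i_k]+\tfrac\theta2v_k\big)$.

**Lemma 4.** *Apply line 3 with arbitrary vectors $v_k$, and let $W_k$ be the entry $W[i_k]$ before its update. For all $\zeta_1,\dots,\zeta_p$ of norm at most $R$,*
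$$2\sum_{k=1}^T\langle v_k,U^*(\zeta_{i_k})-W_k\rangle\le\frac{2pg^2R^2}{\theta}+\frac\theta2\sum_{k=1}^T\|v_k\|^2 .$$

Both lemmas are proved in Appendix A.

**Theorem 5.** *Let $\rho^2(1+g^2)<1$. On every problem in $\mathcal P(a,g,\rho,R)$ and for all $\zeta_i$ of norm at most $R$, Algorithm 1 satisfies*
$$E(T)\le\frac{2g^2}{\theta\Delta}\Big(pR^2+\sum_{k=1}^T\|z_k-\zeta_{i_k}\|^2\Big).$$
*If $w$ has period $p$ and the label is $k$ modulo $p$, then*
$$E(\infty)\le\frac{2g^2R^2}{\theta\Delta}\Big(p+\frac4{1-a^2}\Big).$$

*Proof.* Young's inequality and (2) give
$$\sum_{k=1}^T\|\xi_k-\zeta_{i_k}\|^2\le\frac{E(T)}{1-\theta}+\frac1\theta\sum_{k=1}^T\|z_k-\zeta_{i_k}\|^2 .\tag{3}$$
Sum Lemma 3 with $c=\zeta_{i_k}$, and insert Lemma 4 and (3). The terms in $\|v_k\|^2$ are absorbed on the left. Moving the term in $E(T)$ there as well leaves a coefficient of at least $\Delta$, which proves the first claim.

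For periodic $w$, the exact loop is a periodic sequence of $a$-contractions. Hence $z_k$ converges to a $p$-periodic orbit $(\zeta_i)$, with $\|z_k-\zeta_{i_k}\|\le2Ra^{k-1}$. This gives the second claim. ∎

### 3.2 Learning on an unknown limit set

Without labels, the rule has to find clusters of the $z_k$ while observing only the perturbed states $\xi_k$. Losing a fixed factor in the clustering cost would change the threshold. We therefore combine all clustering strategies of the following form.

A *program* $\pi$ is a finite list of pairs $(t_j,s_j)$, $j=1,\dots,M$, with $1\le t_1\le\dots\le t_M$ and $0\le s_j<j$. It generates the centers
$$c_0=0,\qquad c_j=P_R\big((1-\theta)c_{s_j}+\theta\xi_{t_j}\big).\tag{4}$$
The center $c_j$ becomes available when $\xi_{t_j}$ is observed. The program labels step $k$ by the available center $c^\pi(k)$ nearest to $\xi_k$, breaking ties by index. It keeps its own table, updated by line 3 with the common vectors $v_k$. Let $W_k^\pi$ be the entry it reads at step $k$.

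The rule is
$$\begin{aligned}
\hat U_k&=\frac{\sum_\pi\omega_k^\pi W_k^\pi}{\sum_\pi\omega_k^\pi},&
\omega_1^\pi&=2^{-M-1}\prod_{j=1}^M\frac1{j\,t_j(t_j+1)},\\
\omega_{k+1}^\pi&=\omega_k^\pi(1+\beta r_k^\pi),&
r_k^\pi&=\langle v_k,W_k^\pi-\hat U_k\rangle,
\end{aligned}\tag{5}$$
with $\beta=\theta(1-\rho g)/(16g^2R^2)$. Note that $\rho g<1$ and $\sum_\pi\omega_1^\pi\le1$.

**Theorem 6.** *Let $\rho^2(1+g^2)<1$. There is a constant $C$, depending only on $g$ and $\rho$, such that the rule (5) satisfies*
$$E(T)\le C\big(Q_p(T)+pR^2\ln^2T\big)$$
*on every problem in $\mathcal P(a,g,\rho,R)$, for all $p\ge1$ and $T\ge2$.*

*Proof.* Step 1) The weights stay positive. Suppose that they are positive at step $k$ and that $\|\xi_k-z_k\|\le2\rho gR/(1-\rho g)$, as is the case for $k=1$. Then $\|\hat U_k\|\le gR$, so
$$\|\hat e_k\|\le g\big(2R+\|\xi_k-z_k\|\big)\le\frac{2gR}{1-\rho g}.$$
Conditions 2 and 3 propagate the state bound to step $k+1$. Also, $\|v_k\|\le2\|\hat e_k\|$ and $|r_k^\pi|\le2gR\|v_k\|$. Thus $|\beta r_k^\pi|\le1/2$, which completes the induction.

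Step 2) The rule competes with every program. Since $\sum_\pi\omega_k^\pi r_k^\pi=0$, the total weight is constant and $\omega_{T+1}^\pi\le1$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain
$$2\sum_{k=1}^Tr_k^\pi\le\frac2\beta\ln\frac1{\omega_1^\pi}+\frac\theta2\sum_{k=1}^T\|v_k\|^2 .$$
Sum Lemma 3 with $c=c^\pi(k)$, and split its inner product at $W_k^\pi$. The last inequality and Lemma 4 with $M+1$ labels yield
$$(\rho^{-2}-1)E(T)\le\frac{g^2}{1-\theta}\sum_{k=1}^T\|\xi_k-c^\pi(k)\|^2+\frac{2(M+1)g^2R^2}\theta+\frac2\beta\ln\frac1{\omega_1^\pi}.\tag{6}$$
This holds for all programs simultaneously, so we may choose $\pi$ in hindsight.

Step 3) A short program clusters well. Since $Q_T(T)=0$, we may assume $p\le T$. Let $\zeta_1,\dots,\zeta_p$ attain $Q_p(T)$. Give each of these points a current center, initially $c_0$, and a budget of $\lceil\theta^{-1}\ln T\rceil$ replacements.

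At step $k\le T$, let $\zeta$ be the point nearest to $z_k$, and let $c$ be its current center. While its budget lasts and
$$(1-\theta)\|\xi_k-c\|^2>\|\xi_k-\zeta\|^2,$$
replace $c$ by $P_R((1-\theta)c+\theta\xi_k)$. These replacements form a program with $M\le p\lceil\theta^{-1}\ln T\rceil$. By the identity
$$\|(1-\theta)c+\theta\xi_k-\zeta\|^2=(1-\theta)\|c-\zeta\|^2+\theta\|\xi_k-\zeta\|^2-\theta(1-\theta)\|\xi_k-c\|^2,\tag{7}$$
each replacement multiplies $\|c-\zeta\|^2$ by at most $1-\theta$. An exhausted budget therefore implies $\|c-\zeta\|^2\le R^2/T$. After the replacements at step $k$, we have
$$(1-\theta)\|\xi_k-c\|^2\le\|\xi_k-\zeta\|^2+\frac{R^2}{\theta T}.$$
This follows from the stopping condition if budget remains, and from the nonnegativity of (7) otherwise. The nearest available center is at least as close to $\xi_k$ as $c$. Hence (3) gives
$$\sum_{k=1}^T\|\xi_k-c^\pi(k)\|^2\le\frac{E(T)}{(1-\theta)^2}+\frac{Q_p(T)+R^2}{\theta(1-\theta)} .$$
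Finally, $\ln(1/\omega_1^\pi)\le(M+1)\ln(4(M+1)T^2)\le C_\theta\,p\ln^2T$. Inserting both bounds in (6) leaves $\Delta E(T)$ on the left and proves the claim. ∎

**Corollary 7.** *In Theorem 6, suppose that $\sum_k\operatorname{dist}(z_k,\Omega^*)^2\le K$ and that at most $K\varepsilon^{-d}$ balls of radius $\varepsilon$ cover $\Omega^*$ for each $\varepsilon\in(0,1]$. Then $E(T)\le C'T^{d/(d+2)}\ln^2T$, where $C'$ depends only on $g,\rho,R,K$.*

*Proof.* Projecting the centers of the balls by $P_R$ gives $Q_p(T)\le2K+2\varepsilon^2T$ with $p\le K\varepsilon^{-d}$. Take $\varepsilon=T^{-1/(d+2)}$. ∎

**Remark 8.** Algorithm 1 needs $p$ stored vectors and a few vector operations per step. The mixture (5) is infinite. It shows what the data allow, but it is not a real-time algorithm. We do not claim that the exponent in Corollary 7 is optimal.

## 4 Limits of learning in real-time nonlinear MPC

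**Definition 9.** A problem *stalls* a rule for $T$ steps if $w$ is constant, $\|z_k-z^*\|\le a^{k-1}$ for some point $z^*$ and all $k$, and $\|e_k\|\ge1$ for all $k\le T$.

For such a problem, $\Omega^*=\{z^*\}$ and $Q_1\le1/(1-a^2)$, while the cumulative error grows at least linearly up to time $T$.

### 4.1 Chains of nearly orthogonal states

A *$\delta$-chain* is a list of unit vectors $h_0,\dots,h_{T+1}$ with $|\langle h_i,h_j\rangle|\le\delta$ for $i\ne j$. For $h$ uniform on $\{\pm n^{-1/2}\}^n$, fixed $q$, and $t>0$, Hoeffding's inequality states that
$$\Pr\big(\langle h,q\rangle>t\|q\|\big)\le e^{-nt^2/2}.\tag{8}$$
We always draw the $h_k$ independently from this distribution and set $T=\lceil e^{n\delta^2/40}\rceil$. By a union bound, they form a $\delta$-chain with probability tending to one as $n\to\infty$.

**Lemma 10.** *For every $\lambda>1$, there are $B>0$ and $\delta_0\in(0,1)$ with the following property. For every $\delta\le\delta_0$ and every $\delta$-chain in any Euclidean space, there is a smooth $\lambda$-Lipschitz map $S$ such that*

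- *$S(y)=h_{k+1}$ whenever $\|y-h_k\|\le\delta$ and $k\le T$;*
- *$S(0)=0$, and $S(y)=0$ for $\|y\|\ge B$;*
- *$S$ and its second derivative are bounded in norm by $B$.*

The proof is in Appendix A.

All our examples have $N=1$, $\Psi_{\rm tw}=0$, and one optimizer iteration per step. The state is $x=(\sigma,y)\in\mathbb R\times\mathbb R^n$, and the first component of $f$ is $a\sigma$. For a constant $D>0$, we put
$$w=\big(D(1-a)/a,\ 0\big),\qquad z^*=(D,0).$$
If the first component of $\xi_1$ is $D$, it then remains $D$. We specify $J=J_1$ and $F$, and define $l=J-F\circ f$. The first inequality in (1) holds as soon as
$$J(0,x)\le F(x)\quad\text{for all }x.\tag{9}$$

### 4.2 A matching lower bound

A *look-up rule* only proposes stored inputs. The Lipschitz warm start of [1, Section 4] is of this type.

**Theorem 11.** *Let $a,\rho\in(0,1)$ and $g>0$. In each of the following cases, there are $R,c>0$ such that the statement holds for all large $n$, with state space $\mathbb R^{1+n}$.*

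*(i) If $\rho^2(1+g^2)>1$, every rule is stalled for $e^{cn}$ steps by some problem in $\mathcal P(a,g,\rho,R)$.*

*(ii) If $\rho^2(g^2+(1+g)^2)>1$, one problem in $\mathcal P(a,g,\rho,R)$ stalls all look-up rules for $e^{cn}$ steps, even those that know the problem.*

*Proof.* Step 1) Construction. For $\lambda>1$, put
$$\bar g=g/\lambda,\qquad \mu=\frac{1-a/\lambda}{1-a}\ge1 .$$
As $\lambda\to1$, these tend to $g$ and $1$. We can therefore fix $\lambda$, and then $\delta\le\delta_0$, such that
$$\mu^2\le\rho^2(1-\delta)\cdot\begin{cases}\mu^2+\bar g^2&\text{in case (i)},\\ \bar g^2+(\mu+\bar g)^2&\text{in case (ii)}.\end{cases}\tag{10}$$
Let $\Theta=\mu$ in case (i) and $\Theta=\mu/\rho$ in case (ii), and let $D=\max\{\mu,\Theta/g\}$. Draw one more independent vector $h_*$. Given a $\delta$-chain, let $\bar S=P_1\circ S$. For inputs $u\in\mathbb R^n\times\mathbb R^n$, define
$$\begin{aligned}
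\kappa(x)&=\big(\Theta\sigma h_*/D,\ \bar g\bar S(y)\big),\\
m(x,u)&=\min\{\mu,\ |\sigma|,\ \|u-\kappa(x-w)\|\},\\
f(x,u)&=\big(a\sigma,\ [a/\lambda+(1-a)m(x,u)]\,\bar S(y)\big),\\
J(u,x)&=\|u-\kappa(x)\|^2+V(x),\qquad F(x)=V(x)+g^2\|x\|^2,
\end{aligned}$$
where $V(x)=A_0\sigma^2+A_1\|y\|^2$. The optimizer uses the candidate
$$u^{\rm c}(x)=\begin{cases}\big(0,\ \bar g\bar S(y)\big)&\text{in case (i)},\\ \kappa(x)+\big(0,\ \mu\bar S(y)\big)&\text{in case (ii)}.\end{cases}$$
Started from $u$, it returns $u^{\rm c}(x)$ if $\|u^{\rm c}(x)-\kappa(x)\|\le\rho\|u-\kappa(x)\|$, and $\kappa(x)$ otherwise. The initial condition $x(0)=(D/a,h_0)$, $u(0)=0$ gives $\xi_1=(D,h_1)$.

Step 2) The problem belongs to the class. The law $U^*=\kappa$ is $g$-Lipschitz with $\kappa(0)=0$, which also proves (9). The second component $y^+$ of $f$ satisfies $\|y^+\|\le a\|y\|+(1-a)|\sigma|$. Hence
$$F(f(x,u))\le(A_0+g^2)a^2\sigma^2+(A_1+g^2)\big(a\|y\|^2+\sigma^2\big).$$
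Choose $A_1$ and then $A_0$ large, depending only on $a$ and $g$, so that $l\ge\|u-\kappa(x)\|^2+\|x\|^2$. Then (S) holds with $\gamma=(1-\rho^2)\|u-\kappa(x)\|^2$.

The cheaper warm start is the one nearer to $\kappa$, so condition 3 holds. Under the exact input, $m=0$, and the exact loop is an $a$-contraction with fixed point $z^*$. Any other input $u$ changes the successor of $\xi$ by at most $(1-a)\|u-\kappa(\xi)\|$. This proves condition 2, the bound $\|z_k-z^*\|\le a^{k-1}$, and condition 4 with $R=D+1$.

Step 3) Inaccurate warm starts keep the state on the chain. Suppose that $\xi_k=(D,h_k)$ with $k\le T$, and that both warm starts have distance at least $\mu/\rho$ from
$$\kappa(\xi_k)=(\Theta h_*,\ \bar gh_{k+1}).$$
The candidate has error $\mu$, so the optimizer returns it. Thus $\|e_k\|=\mu\ge1$ and $m=\mu$. Since $a/\lambda+(1-a)\mu=1$, we get $\xi_{k+1}=(D,h_{k+1})$. It remains to verify the distance condition for all $k\le T$.

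Step 4) Case (i). Let $\tilde U_k$ be the proposal of the rule at $(D,h_k)$ when it is given the records
$$\big((0,\bar gh_{j+1}),\ (D,h_j),\ \mu^2+A_0D^2+A_1\big),\qquad 1\le j<k.\tag{11}$$
This proposal depends only on $h_1,\dots,h_k$, so it is independent of $h_*$ and $h_{k+1}$. Put $r=(\mu^2+\bar g^2)^{1/2}$. Apply (8) to both input blocks and use the Cauchy–Schwarz inequality. Except with probability at most $2Te^{-n\delta^2/2}$,
$$\langle\tilde U_k,(\mu h_*,\bar gh_{k+1})\rangle\le\delta r\|\tilde U_k\|\qquad\text{for all }k\le T .$$
For large $n$, we can fix a realization that has this property and is a $\delta$-chain. Then (10) gives
$$\|\tilde U_k-(\mu h_*,\bar gh_{k+1})\|^2\ge(1-\delta^2)r^2\ge\mu^2/\rho^2 .$$
The temporal warm start has distance $r\ge\mu/\rho$ as well. By induction with Step 3, the actual records are (11), the actual proposals are $\tilde U_k$, and the rule is stalled for $T$ steps.

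Step 5) Case (ii). Fix any realization that is a $\delta$-chain. The temporal warm start has distance at least $\Theta=\mu/\rho$ from $\kappa(\xi_k)$. By induction, the stored inputs are $(\Theta h_*,(\mu+\bar g)h_{j+1})$ with $j<k$. Their squared distance from $\kappa(\xi_k)$ is at least $(1-\delta)(\bar g^2+(\mu+\bar g)^2)\ge\mu^2/\rho^2$. Step 3 applies again. ∎

**Remark 12.** The exponential order cannot be increased when the $\xi_k$ stay in the ball of radius $R$, as they do above for every rule. Label each state by its nearest point in an $\varepsilon$-net of this ball. Lemmas 3 and 4 hold for every $\rho<1$, and with $\theta=1/2$ they show that Algorithm 1 achieves
$$(\rho^{-2}-1)E(T)\le2g^2\varepsilon^2T+4g^2R^2(1+2R/\varepsilon)^{n+1}.$$

## 5 Limits of learning in real-time linear MPC

Theorem 11 uses a nonlinear plant and a tailored optimizer to reach the exact constant. We now show that exponential stalling needs neither. In this section, let $a\le1/2$ and $F(x)=\frac18\|x\|^2$. Define
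$$\psi(x)=\sqrt{1+\|x-z^*\|^2},\qquad G(x)=\psi(x)-\psi(0)-\langle\nabla\psi(0),x\rangle .$$
Differentiation and the inequality $2\psi(0)\psi(x)\le\psi(0)^2+\psi(x)^2$ give
$$\psi(x)^{-3}I\preceq\nabla^2G(x)\preceq I,\qquad 0\le G(x)\le\frac{\|x\|^2}{2D}.\tag{12}$$

### 5.1 A lower bound for gradient descent

**Theorem 13.** *Let $a\le1/2$, $\rho\le1/4$, and $(1-a)\sqrt{1-\rho^2}\,\rho g>1$. There are $R,c>0$ such that, for all large $n$, every rule is stalled for $e^{cn}$ steps by a problem in $\mathcal P(a,g,\rho,R)$ with the following properties:*

- *The system is linear, with state space $\mathbb R^{1+n}$.*
- *The costs $l$ and $F$ are smooth and strongly convex, with upper and lower Hessian bounds independent of $n$.*
- *The optimizer is one gradient step with unit step size.*

For large $g$, the smallest factors $\rho$ covered by this theorem are $(1+o(1))\rho^*/(1-a)$.

*Proof.* Step 1) Construction. Write $u=(u^1,u^2)\in\mathbb R^n\times\mathbb R^n$ and put
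$$H=\begin{bmatrix}I&\rho I\\ \rho I&I\end{bmatrix},\qquad b=(1-a)\sqrt{1-\rho^2},\qquad L=\frac1{b\rho}<g .$$
In Assumption 1 and Definition 9, we measure inputs by $\|\cdot\|_H$. Unmarked norms in this proof are Euclidean. Note that
$$\|u\|_H^2=\|u^2+\rho u^1\|^2+(1-\rho^2)\|u^1\|^2,\tag{13}$$
and that the same holds with the blocks exchanged.

Apply Lemma 10 with $\lambda=g/L$ and $\delta=\min\{\delta_0,a\}$ to the chain $(0,h_k)$ in $\mathbb R^{1+n}$. Let $S_y$ consist of the last $n$ components of $S$. Fix a smooth function $\chi_0$ that equals one on $[0,1]$ and zero on $[2,\infty)$, and let $\phi(u)=\chi_0(\|u\|/r)u$. Define
$$\begin{aligned}
f(x,u)&=(a\sigma,\ bu^1),\qquad \kappa(x)=\big(0,\ LS_y(x-z^*)\big),\\
J(u,x)&=\tfrac12\|u\|_H^2-\phi(u)^\top H\kappa(x)+KG(x)+\tfrac1{16}\|x\|^2,
\end{aligned}$$
and $\Psi_{\rm o}(u,x)=u-\nabla_uJ(u,x)$. The initial condition $x(0)=(D/a,0)$, $u(0)=(h_1/b,0)$ gives $\xi_1=(D,h_1)$. We choose $r$, $K$, and $D$ in this order, independently of $n$ and of the chain.

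Step 2) Convexity and (S). The second derivative of $\phi$ is $O(1/r)$, uniformly in $n$. Hence we can fix $r\ge3LB$ such that
$$\tfrac12I\preceq\nabla_u^2J\preceq\tfrac32I .$$
The second inequality in (1) then holds with $\gamma=\frac14\|\nabla_uJ\|^2$.

The Hessian of $F\circ f$ is block diagonal, at most $\frac14I$ in $u$ and at most $\frac1{16}I$ in $x$. Thus $\nabla_u^2l\succeq\frac14I$ everywhere. For $\|x-z^*\|>B$, the coupling term $\phi^\top H\kappa$ vanishes and $\nabla^2l\succeq\frac1{16}I$. For $\|x-z^*\|\le B$, all second derivatives of the coupling are bounded independently of $n$, $K$, and $D$, while $\nabla^2G\succeq(1+B^2)^{-3/2}I$. By the Schur complement, a large $K$ gives $\nabla^2l\succeq\frac1{16}I$ there too. The Hessian is also uniformly bounded above.

Take $D=\max\{8K,B+1\}$. Then (12) implies (9). The coupling vanishes near $x=0$, so $l$ and its gradient vanish at the origin. Strong convexity and the upper Hessian bound now give the rest of (S).

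Step 3) The remaining conditions. For $\|u\|\le r$, the cost is $\frac12\|u-\kappa(x)\|_H^2$ plus a function of $x$. Therefore $U^*=\kappa$, which is $g$-Lipschitz. The ellipsoid
$$\mathcal E(x)=\{u:\|u-\kappa(x)\|_H\le\|\kappa(x)\|_H\}$$
lies in the interior of the ball of radius $r$. By convexity, it is the entire sublevel set $\{u:J(u,x)\le J(0,x)\}$.

A proposal is thus selected exactly when it lies in $\mathcal E(x)$. In either case, the selected warm start $u$ lies in $\mathcal E(x)$ and is at least as close to $\kappa(x)$ in $\|\cdot\|_H$ as the proposal. The gradient step gives
$$\Psi_{\rm o}(u,x)-\kappa(x)=(I-H)(u-\kappa(x)).\tag{14}$$
Since $(I-H)H(I-H)=\rho^2H$, this multiplies the $H$-norm of the error by exactly $\rho$, proving condition 3. Condition 2 follows from (13). Finally, $z_k=z^*$ for $k\ge2$, so we may take $R=D+1$.

Step 4) Stalling. Consider an auxiliary run in which, at step $k$, the function $\kappa$ in the cost is replaced by the constant $\kappa_k=(0,Lh_{k+1})$. Its proposal $\tilde U_k$ depends only on $h_1,\dots,h_k$. By (8) and (13), except with probability at most $Te^{-n\delta^2/32}$,
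$$\tilde U_k^\top H\kappa_k\le\tfrac14\delta L\|\tilde U_k\|_H\qquad\text{for all }k\le T.\tag{15}$$
For large $n$, fix a $\delta$-chain that satisfies (15).

Suppose that the actual and auxiliary runs agree before step $k$ and that $\xi_k=(D,y_k)$ with $\|y_k-h_k\|\le\delta$. Then $\kappa(\xi_k)=\kappa_k$, so they also agree at step $k$. The proposal is selected only if $\|\tilde U_k\|_H^2\le2\tilde U_k^\top H\kappa_k$. By (15), whichever warm start $u$ is selected satisfies $\|u\|_H\le\delta L/2$, and hence $\|u^2\|\le\delta L$. Now (14) yields
$$y_{k+1}=b\rho(Lh_{k+1}-u^2)=h_{k+1}-u^2/L,\qquad \|e_k\|_H\ge\rho L(1-\delta/2)\ge1 .$$
The last inequality uses $\rho L\ge1/(1-a)$ and $\delta\le a$. This closes the induction. ∎

### 5.2 The spatial warm start based on convexity

The convex hull warm start of [1, Section 3] writes $\xi_k$ as a convex combination of stored states and combines the stored inputs with the same weights. To make it available from the start, [1, Remark 7] suggests initializing the memory. We allow exponentially many initial records with exactly optimal inputs.

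**Theorem 14.** *Let $a\le1/2$, $g>0$, and $\rho\in(0,1)$. There are $R,c>0$ such that, for all large $n$, some linear system on $\mathbb R^{1+n}$ with smooth convex costs has the following property. For every initial memory of at most $e^{cn}$ states with their optimal inputs, there are an optimizer and an initial condition for which the problem lies in $\mathcal P(a,g,\rho,R)$ and stalls the convex hull warm start for $e^{cn}$ steps.*

*Proof.* Step 1) Construction. Put
$$L=\min\{g,\tfrac14\},\qquad \mu=\frac1{1-a},\qquad \Gamma=\frac{\mu^2}{2\rho^2},\qquad \varphi(t)=\sqrt{1+t^2}-1 .$$
Choose $D\ge4$ with $\varphi(L(D-\sqrt2))\ge\Gamma$, and set $\delta=1/D$. For $u=(u^1,u^2)\in\mathbb R^n\times\mathbb R$ with the Euclidean norm, let
$$\begin{aligned}
f(x,u)&=(a\sigma,\ (1-a)u^1),\qquad \nu(x)=L(\psi(x)-\psi(0)),\\
J(u,x)&=\tfrac12\|u^1\|^2+\varphi(u^2-\nu(x))+LG(x)+\tfrac1{16}\|x\|^2 .
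\end{aligned}$$
The function $\varphi(s-t)+t$ is jointly convex and increasing in $t$. Since $\nu$ is convex and $LG-\nu$ is linear, the two middle terms of $J$ have a convex sum. The remaining quadratic terms dominate $F\circ f$. Thus $l$ and $J$ are convex, positive definite, and radially unbounded. Inequality (9) follows from $\varphi(t)\le t^2/2$ and (12). We have $U^*=(0,\nu)$, so conditions 1 and 2 hold.

By (8) and a union bound with $c=\delta^2/40$, there is a $\delta$-chain such that
$$\langle(0,h_k),x_i-z^*\rangle\le\delta\|x_i-z^*\|\tag{16}$$
for all $k\le T$ and all initially stored states $x_i$. Start from $x(0)=(D/a,0)$, $u(0)=(\mu h_1,0)$. Then $\xi_1=(D,h_1)$ and $z_k=z^*$ for $k\ge2$, so we may take $R=D+1$.

The optimizer returns $(\mu h_{k+1},\nu(x))$ if $x=(D,h_k)$ for some $k\le T$ and its starting point has a cost suboptimality of at least $\Gamma$. Otherwise, it returns $U^*(x)$. It multiplies the suboptimality by at most $\rho^2$, which completes (S). The suboptimality of any $u$ is at most $\frac12\|u-U^*(x)\|^2$, and that of the proposal is at least that of the selected warm start. Hence an output with error $\mu$ occurs only if $\|\hat e_k\|\ge\mu/\rho$. This proves condition 3.

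Step 2) Stalling. Suppose that $\xi_j=(D,h_j)$ for $j\le k$. Then every stored state $x_i$ satisfies (16), and the last component of its stored input is $\nu(x_i)$. If $\xi_k=\sum_i\alpha_ix_i$ is a convex combination, then
$$1=\langle(0,h_k),\xi_k-z^*\rangle\le\delta\sum_i\alpha_i\|x_i-z^*\| .$$
The last component of the proposal therefore has the error
$$\sum_i\alpha_i\nu(x_i)-\nu(\xi_k)\ge L(D-\sqrt2).$$
For the temporal warm start, this error is $-\nu(\xi_k)\ge L(D-\sqrt2)$. Whether or not a proposal exists, the selected warm start has a suboptimality of at least $\Gamma$. Consequently $\|e_k\|=\mu\ge1$ and $\xi_{k+1}=(D,h_{k+1})$. ∎

**Remark 15.** For $\rho<\rho^*$, Algorithm 1 with a single stored vector has a total error bounded independently of $n$ on these same problems. The examples of this section have convex costs, as admitted in [1, Remark 13], but not the specific barrier costs of [1, Section 3]. They do not contradict the convergence theorems of [1], which are asymptotic in a fixed dimension.

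## 6 Conclusion and outlook

For problems with a contractive, bounded exact loop and a Lipschitz MPC law, the quantity $\rho^2(1+g^2)$ decides whether a memory-based controller can exploit a small limit set in the worst case. Below one, it can do so with bounds independent of the state and input dimensions. Above one, even a single limit point can take exponentially long to learn. The convex hull and look-up warm starts do not reach this threshold, while rules based on averaging do.

Several questions remain open. We have not treated the equality case, and for linear systems we have only bracketed the threshold. Our examples encode an exponentially long chain, so problems with short descriptions may be easier, particularly for rules that use the model. Finally, it would be useful to replace the mixture (5) by a real-time algorithm with the same threshold.

## A Proofs

*Proof of Lemma 3.* Expanding $\|\hat e_k+v_k\|^2\le\rho^2\|\hat e_k\|^2$ gives
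$$(1-\rho^2)\|\hat e_k\|^2+\|v_k\|^2\le2\langle v_k,U^*(\xi_k)-U^*(c)\rangle+2\langle v_k,U^*(c)-\hat U_k\rangle .$$
The first term on the right is at most $(1-\theta)\|v_k\|^2+g^2\|\xi_k-c\|^2/(1-\theta)$. The claim follows from $\|\hat e_k\|\ge\|e_k\|/\rho$. ∎

*Proof of Lemma 4.* This is the argument of [11]. Let $u=U^*(\zeta_{i_k})$, so that $\|u\|\le gR$. The updated entry $W_k^+$ satisfies
$$\|W_k^+-u\|^2\le\|W_k-u\|^2-\theta\langle v_k,u-W_k\rangle+\tfrac{\theta^2}4\|v_k\|^2 .$$
For each label, these inequalities telescope from an initial value of at most $g^2R^2$. Sum over the labels and multiply by $2/\theta$. ∎

*Proof of Lemma 10.* Choose $\eta\in(0,1/4)$ with $(1+\eta)^2/(1-3\eta)\le\lambda$. Let $\tau$ be smooth, equal to zero on $(-\infty,\eta]$ and to one on $[1-\eta,\infty)$, with $0\le\tau'\le1/(1-3\eta)$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,2]$ and to zero on some $[r_0,\infty)$, with $t|\chi'(t)|\le\eta$. Such a function exists because $\int_2^\infty dt/t$ diverges. Put $\delta_0=\eta^3/(2r_0^2)$ and
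$$S_0(y)=\sum_{k=0}^T\tau(\langle h_k,y\rangle)h_{k+1},\qquad S(y)=\chi(\|y\|)S_0(y).$$

Let $\|y\|\le r_0$, and let $m$ be the number of indices with $\langle h_k,y\rangle\ge\eta$. Only these contribute to $S_0$ and its derivatives at $y$. Summing the corresponding vectors gives
$$m\eta\le r_0\sqrt{m+m^2\delta},$$
and hence $m\le2r_0^2/\eta^2$. The Gram matrix of any $m$ chain vectors therefore has norm at most $1+m\delta\le1+\eta$. It follows that
$$\|DS_0(y)\|=\Big\|\sum_k\tau'(\langle h_k,y\rangle)h_{k+1}h_k^\top\Big\|\le\lambda_0:=\frac{1+\eta}{1-3\eta}.$$
Since $S_0(0)=0$, we also have $\|S_0(y)\|\le\lambda_0\|y\|$ on this ball. The product rule gives $\|DS\|\le(1+\eta)\lambda_0\le\lambda$ everywhere.

At most $2r_0^2/\eta^2$ terms contribute at any point of the ball, and $S$ vanishes outside it. Thus $S$ and its second derivative are bounded by some $B\ge r_0$ that depends only on $\eta$, $\tau$, and $\chi$.

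Finally, let $\|y-h_k\|\le\delta$. Then $\|y\|\le2$, $\langle h_k,y\rangle\ge1-\eta$, and $\langle h_j,y\rangle\le2\delta\le\eta$ for $j\ne k$. Hence $S(y)=h_{k+1}$. ∎
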